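\documentclass[12pt]{article}
\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\title{On the Fisher Conditioning of Universal Approximators:\\ A Lower Bound for tanh and a Counterexample for ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
Does a complicated task force every network that solves it to have an ill-conditioned Fisher information matrix? Yao's impossibility argument for safe universal approximators asserts that it does. We show that the answer depends on the activation function. Let $\kappa$ be the Fisher condition number, leaving out the zero eigenvalues that rescaling imposes on ReLU networks.
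\begin{enumerate}
\item \textbf{A Lower Bound for tanh:} A fully connected tanh network with inputs in the unit ball and $\E f^2\le1$ satisfies $\E|\nabla_xf|^2\le2500\,\kappa^5\log^4(e\kappa)$. This holds for all weights, widths, depths, dimensions and input distributions.
\item \textbf{A Counterexample for ReLU:} Every measurable $g:[0,1]^d\to[-1,1]$ is within $\eps$ in $L^2$ of a fully connected ReLU network of width at most $d+8$, without output bias, whose Fisher matrix has maximal rank and $\kappa\le C_d\eps^{-2}$. The bound depends on neither the target nor the depth.
\item \textbf{A Separation:} For a square wave with $k$ jumps, at fixed accuracy, the best $\kappa$ lies between $k^{2/5-o(1)}$ and $O(k^4)$ for tanh, and is $O(1)$ for ReLU.
\end{enumerate}
\end{abstract}

\section{Introduction}

The third pillar of Yao's argument \cite[Theorem 3.5]{yao} is that task complexity makes some parameters very sensitive and others redundant, so that the Fisher eigenvalues must have an extreme ratio. No inequality is proved there. For a linear model in an orthonormal basis the Fisher matrix is the identity, so any true version must use the structure of a neural network. We ask how small the ratio can be when the designer may choose the depth, the widths and all the weights, subject only to solving the task. The answer has three parts.

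\begin{enumerate}
\item \textbf{Part 1: Saturation Forces Ill-Conditioning (Section \ref{sec:tanh}).} In a well-conditioned tanh network, a layer with large weights must be followed by one with still larger weights. This cannot continue to the output. So the first layer has bounded weights, and the network has bounded Sobolev norm.
\item \textbf{Part 2: Any Task Fits Inside a Fixed ReLU Network (Section \ref{sec:relu}).} We iterate one expanding map of an interval, up to sign. An arbitrarily small change of the weights makes this network approximate any given function outside a thin slab.
\item \textbf{Part 3: Expansion Gives Good Conditioning (Section \ref{sec:spectrum}).} Inside the slab, the gradients of distant layers are nearly orthogonal, and a few adjacent layers detect every nontrivial change of a given layer. Rescaling then brings all nonzero eigenvalues to a common scale, uniformly in the depth.
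\end{enumerate}

\section{Related Work}

Ill-conditioning of sigmoidal networks was studied by Saarinen, Bramley and Cybenko \cite{sbc}. Karakida, Akaho and Amari \cite{kaa}, on whom Yao relies, found pathological Fisher spectra in wide random networks. The closest lower bounds concern Gram matrices of shallow networks and grow with the width \cite{zzzz,lmx}; see also \cite{bd}. Zhao, Singh and Lucchi \cite{zsl} bound the ratio of nonzero Gauss--Newton eigenvalues for deep linear and two-layer leaky ReLU networks. We know of no earlier lower bound in terms of the task that holds at all widths and depths, and no earlier upper bound for ReLU approximators that is independent of the task.

The rank is better understood. For sigmoidal networks it was characterized by Fukumizu \cite{fuk} with one hidden layer and by Grohs and Tr\"odler \cite{gt} at any depth. For ReLU networks it is the functional dimension \cite{glmw}, and parameters without hidden symmetries are constructed in \cite{pl,glr,gm}. Our construction adds a quantitative bound that does not deteriorate with depth.

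Several ingredients are borrowed. Ma and Ying \cite{my} bound input gradients by parameter gradients and the first-layer weights; our task is to control those weights. We also use iterated sawtooth maps \cite{tel}, max-min strings \cite{hs}, the recovery of weights from kinks \cite{pl,rk}, a growth estimate in the style of Lasota and Yorke \cite{ly}, and the fact that rescaling a ReLU network changes its curvature \cite{dinh}.

\section{The Forced Ill-Conditioning Theorem}\label{sec:tanh}

\subsection{The Fisher Condition Number}

A network with $L\ge1$ hidden layers is given by $h^0=x$, $z^l=W^lh^{l-1}+b^l$, and $h^l=\tanh z^l$ or $h^l=(z^l)_+$. Its output is the scalar $f=z^{L+1}$. The output bias may be present or absent. Every entry of $\theta^l=(W^l,b^l)$ is a parameter, including entries equal to zero. There are $P$ parameters and $N$ hidden neurons. We write $|\cdot|$ for the Euclidean or Frobenius norm.

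The Fisher matrix for regression with standard Gaussian noise is
\[F=\E\,[\nabla_\theta f\,\nabla_\theta f^{\top}],\]
with eigenvalues $\lambda_1\le\dots\le\lambda_P$. A dot denotes the derivative in a parameter direction $\dot\theta$, so $\dot\theta^\top F\dot\theta=\E\dot f^2$.

For tanh we put $\kappa=\lambda_P/\lambda_1$. For ReLU, one may multiply the incoming parameters of a neuron by $a>0$ and divide its outgoing weights by $a$ without changing $f$. This forces $N$ zero eigenvalues, and we put $\kappa=\lambda_P/\lambda_{N+1}$. In both cases $\kappa=\infty$ if the denominator vanishes.

\subsection{A Bound at Every Width and Depth}

\begin{theorem}[Forced Ill-Conditioning]\label{thm:tanh}
Let the input have any distribution on $\{|x|\le R\}$. Every tanh network, with or without output bias, satisfies
\[\E|\nabla_xf|^2\le\max\bigl\{2500\,(1+R^2)\,\kappa^5\log^4(e\kappa),\ \kappa^2\,\E f^2\bigr\}.\]
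\end{theorem}

\begin{proof}
Assume $\kappa<\infty$ and write $\lambda=\lambda_1$, $\Lambda=\lambda_P$, $A_l=|\theta^l|^2$. Let $n_l$ be the width of layer $l$. Put $m_0=1+R^2$ and $m_l=n_l+1$, so that $|(h^l,1)|^2\le m_l$. For a hidden neuron, $\delta^l_j=\partial f/\partial z^l_j$ is the derivative with respect to its bias, so $\E(\delta^l_j)^2\le\Lambda$.
\begin{enumerate}
\item \textbf{Weights Are Controlled by the Next Layer.} Fix a hidden neuron, with preactivation $z$ and activation $h$. The direction given by its own incoming parameters has $\dot f=z\delta$. The direction given by its own outgoing weights has $\dot f=h\,\partial f/\partial h$. These are related by
\[z\delta=\frac{2z}{\sinh 2z}\,h\,\frac{\partial f}{\partial h},\qquad 0<\frac{2z}{\sinh2z}\le\min\{1,2e^{-|z|}\}.\]
Square, take expectations and sum over layer $l$, first directly and then splitting at $|z|=T$. This gives
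\begin{equation}\label{eq:weights}
A_l\le\kappa A_{l+1},\qquad A_l\le\kappa T^2n_l+4\kappa e^{-2T}A_{l+1}\quad(T>0).
\end{equation}

\item \textbf{Width Is Controlled by the Previous Layer.} Let $l<L$, $\delta=\delta_1^{l+1}$ and $y=(h^{l-1},1)$. The functions $\delta h^l_j$ are derivatives with respect to distinct weights. Hence $\E(\delta h^l_j)^2\ge\lambda$, and $\sum_j(\E[\delta h_j^l\,\chi])^2\le\Lambda\E\chi^2$ for every $\chi\in L^2$. Since $\tanh^2z\le z\tanh z$,
\[\lambda n_l\le\sum_j\E[\delta^2h^l_jz^l_j]=\sum_{j,k}\theta^l_{jk}\,\E[(\delta h^l_j)(\delta y_k)]\le\Bigl(A_l\Lambda\sum_k\E(\delta y_k)^2\Bigr)^{1/2}.\]
The last sum is at most $\Lambda m_{l-1}$, so
\begin{equation}\label{eq:width}
n_l\le\kappa\sqrt{A_lm_{l-1}}.
\end{equation}

\item \textbf{Heavy Layers Propagate.} Put $T=5\log(e\kappa)$ and $B=4\kappa^4T^4$. Since $\log(e\kappa)\le\kappa$ and $e^{10}>20000$, we have $e^{2T}\ge8\kappa B$. Call layer $l$ \emph{heavy} if $A_l\ge Bm_{l-1}$. If $l<L$ is heavy, then \eqref{eq:width} gives $n_l\le A_l/(2\kappa T^2)$, and in particular $m_l\le A_l$. Now \eqref{eq:weights} gives
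\[A_{l+1}\ge\frac{e^{2T}}{8\kappa}A_l\ge BA_l\ge Bm_l.\]
So layer $l+1$ is heavy as well. By induction, either $A_1<Bm_0$ or $A_1\le A_L$.

\item \textbf{Conclusion.} The direction $\theta^{L+1}$ has $\dot f=f$. Thus $\lambda A_{L+1}\le\E f^2$, and $\Lambda A_L\le\kappa^2\E f^2$ by \eqref{eq:weights}. Also $\lambda\le\E(h_1^L)^2\le1$, so $\Lambda\le\kappa$. Finally, $\partial f/\partial x_k=\sum_jW^1_{jk}\delta^1_j$ gives
\[\E|\nabla_xf|^2\le\Lambda A_1\le\max\{\kappa Bm_0,\ \kappa^2\E f^2\}.\qedhere\]
\end{enumerate}
\end{proof}

\subsection{Corollaries}

From now on the input is uniform on $[0,1]^d$.

\begin{corollary}[No Well-Conditioned tanh Universality]
If tanh networks of arbitrary widths and depths converge in $L^2$ to a function outside the Sobolev space $H^1$, then their condition numbers tend to infinity.
\end{corollary}
\begin{proof}
A subsequence with bounded $\kappa$ would be bounded in $H^1$, and its limit would lie in $H^1$.
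\end{proof}

For odd $k$, let $g_k$ take the values $-1,1,\dots,-1,1$ on $k+1$ equal subintervals of $[0,1]$.

\begin{corollary}[The Forced Growth Is Polynomial]\label{cor:wave}
Let $\kappa_k$ be the infimum of $\kappa$ over tanh networks with $\|f-g_k\|_2\le1/4$. For absolute constants $c,C>0$,
\[c\,k^{2/5}(\log 2k)^{-4/5}\le\kappa_k\le Ck^4.\]
\end{corollary}
\begin{proof}
A shift by $a=1/(k+1)$ reverses the sign of $g_k$. Hence
\[a\|f'\|_2\ge\|f(\cdot+a)-f\|_{L^2[0,1-a]}\ge\sqrt2-\tfrac12,\]
and Theorem \ref{thm:tanh} gives the lower bound.

For the upper bound take $f=\sum_{j=1}^k(-1)^{j+1}\tanh z_j$, without output bias, where $z_j=K((k+1)x-j)$ and $K$ is a large absolute constant. Then $|f|\le1$ and $\|f-g_k\|_1=O(1/K)$, which gives the required accuracy. Also $\lambda_P\le\operatorname{tr}F\le3k$. Each directional derivative has the form
\[\dot f=\sum_j v_j\cdot(\tanh z_j,\ \operatorname{sech}^2z_j,\ z_j\operatorname{sech}^2z_j),\qquad\sum_j|v_j|^2\ge c|\dot\theta|^2/(Kk)^2.\]
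On the window $|z_j|\le1$, the term $i\neq j$ differs from a constant by $O(e^{-K|i-j|}|v_i|)$. The three displayed functions and the constant function are linearly independent on $[-1,1]$. Summing over the disjoint windows, for large $K$, gives $\E\dot f^2\ge c(Kk)^{-1}\sum_j|v_j|^2$. Thus $\lambda_1\ge c(Kk)^{-3}$.
\end{proof}

\section{The Bounded Conditioning Theorem for ReLU Networks}\label{sec:relu}

In the rest of the paper, $c$ and $C$ are positive constants that depend only on $d$.

\begin{theorem}[Bounded Conditioning]\label{thm:relu}
Let $g:[0,1]^d\to[-1,1]$ be continuous and let $\eta,\tau\in(0,1/2]$. For every sufficiently large $L$ there is a ReLU network with $L$ hidden layers of width at most $d+8$, without output bias, such that:
\begin{enumerate}
\item[(a)] $|f-g|\le\tau$ wherever $x_1\ge\eta$, and $|f|\le C$ on the whole cube;
\item[(b)] every hidden preactivation is nonzero almost everywhere, $F$ has rank $P-N$, and $\kappa\le C/\eta$;
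\item[(c)] apart from the largest $C\log(1/\eta)$, the nonzero eigenvalues lie within a factor $C$ of each other.
\end{enumerate}
\end{theorem}

\begin{corollary}[Conditioning Independent of the Task]
For $0<\eps<1$, every measurable $g:[0,1]^d\to[-1,1]$ is within $\eps$ in $L^2$ of such a network with $\kappa\le C\eps^{-2}$. In particular, the ReLU analogue of $\kappa_k$ is bounded.
\end{corollary}
\begin{proof}
Approximate $g$ within $\eps/3$ by a continuous function with values in $[-1,1]$. Take $\tau=\eps/3$ and $\eta=c\eps^2$.
\end{proof}

This section builds the network, and Section \ref{sec:spectrum} bounds its spectrum.

\subsection{The Base Network}

Let $n$ be the odd number in $\{d+3,d+4\}$. Put $m=n+5$ and $\Gamma=4m^2\ge400$. Write $u=(n+1)x_1/\eta$ and $x'=(x_2,\dots,x_d)$. The base network depends only on $u$.

\paragraph{Layers 1 and 2.} Let $h^1_j=(u-j)_+$ for $1\le j<n$, and $h^1_n=(n-u)_+$. Define the readouts
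\[w=1-n+h^1_n+2\sum_{j<n}(-1)^{j+1}h^1_j,\qquad v=(n+1)(w+h_1^1+h_n^1+1-n).\]
The zigzag $w(u)$ takes the values $1,0,\dots,1,0$ at $u=0,\dots,n$ and vanishes for $u\ge n$. Also $v=(n+1)(w+(1-u)_++(u-n)_+)$. With $\beta=10^{-3}$, let
\[z^2_1=v-1+\beta w,\qquad z^2_j=v-j\quad(1<j<n),\qquad z^2_n=n-v,\]
\[t_3=1-2Y,\qquad Y=1-n+h^2_n+2\sum_{j<n}(-1)^{j+1}h^2_j.\]
Put $u_*=n+n/(n+1)$. We use four properties.
\begin{enumerate}
\item[(S1)] $|t_3|\le1+4\beta$, and $t_3=1$ for $u\ge u_*$.
\item[(S2)] No two preactivations in these layers vanish at the same point of $(0,u_*)$. At each such zero, $t_3$ has nonzero slopes of opposite signs on the two sides.
\item[(S3)] Each $z^2_i$ has a zero in every open interval $(j-1,j)$, $1\le j\le n$, and none at the integers.
\item[(S4)] On $[n,u_*]$, the functions $1,h^2_1,\dots,h^2_n$ are linearly independent, and $t_3$ has $n$ affine pieces, each with image $[-1,1]$.
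\end{enumerate}
To check them, note that $Y$ would equal $w(v(u))$ if $\beta$ were zero, and that it does equal this for $u\ge n$. Where $v<n$, the term containing $\beta$ is too small to change the sign of the slope. Where $v>n$ and $u<n$, we have $Y=2\beta w(u)$, whose slope has the sign of $v'$. On the adjacent pieces, where $n-1<v<n$, the slope of $Y$ has the opposite sign.

\paragraph{Layers 3 to $L$.} Define a continuous piecewise affine map $\varphi$ as follows. It takes the alternating values $1,-1,\dots,-1$ at $n+1$ points running from $-11/20$ to $-1/7$. The first gap between these points is $2/\Gamma$, and the other gaps are equal. Its remaining kinks are
\[\varphi(0)=0,\qquad\varphi(1/3)=1,\qquad\varphi(11/20)=-1,\]
and both unbounded pieces have slope $4$. There are $m$ pieces, with absolute slopes in $[3,\Gamma]$. The two \emph{central} pieces $[-1/7,0]$ and $[0,1/3]$ have slopes $7$ and $3$. Every other bounded piece has image $[-1,1]$. With $I=[-21/20,21/20]$,
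\[\varphi(I)=[-1,1],\qquad\varphi(\pm1)=\pm\tfrac45,\qquad\varphi(\pm\tfrac45)=0.\]

For each kink $p$ put $h_p(t)=(e_p(t-p))_+$, where $e_0=-1$ and $e_p=1$ otherwise. The functions $1$ and $h_p$ are linearly independent on $[-1,1]$. Their span $V$ consists of the continuous piecewise affine functions with these kinks for which
\begin{equation}\label{eq:V}
(\text{leftmost slope})+(\text{jump of the slope at }0)=0.
\end{equation}
Thus $\varphi\in V$. Explicitly, $\varphi=16/5+\sum_pa_ph_p$, where $a_p\ne0$ is the jump of the slope at $p$.

Fix also $\psi=\sum_pa'_ph_p$ with $\psi(t)=12t-2$ on $[0,1/3]$, and with all coefficients and slopes nonzero. A generic solution of $\sum_{p<0}a_p'=12$ and $\sum_{p<0}pa'_p=2$ will do.

Given signs $s_l=\pm1$, let $\varphi_l=s_l\varphi$ for $3\le l<L$, and $\varphi_L=\psi$. Write $a^l_p$ for the coefficient of $h_p$ in $\varphi_l$. The remaining layers are
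\[z^l_p=e_p(t_l-p),\qquad t_{l+1}=\varphi_l(t_l),\qquad f=t_{L+1},\]
where $t_{l+1}$ is read from $h^l$ by the expansions above. Their width is $n+4\le d+8$.

Every bias in layers $2,\dots,L$ is nonzero. Indeed, the readouts $v$, $t_3$ and $t_l$ ($4\le l\le L$) have constant terms $-2(n^2-1)$, $2n-1$ and $\pm16/5$.

\subsection{Hiding the Task in a Small Perturbation}

In a perturbed network we define $t_l=-z^l_0$ for $3\le l\le L$. Call an input \emph{quiet} if, in both layers 1 and 2, neuron $n$ has negative preactivation and all the others have positive preactivation. In the base network this means $u>u_*$. After a sufficiently small perturbation, every input with $x_1\ge\eta$ is still quiet.

\begin{lemma}[Programming]\label{lem:program}
There are $M\ge5$ and signs $s_l$, equal to $1$ for $l\ge M$, with the following property. For every small $\gamma>0$ and all sufficiently large $L$, the parameters of layers $1,\dots,M$ can be changed by at most $\gamma$ each so that:
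\begin{enumerate}
\item[(a)] $z^M_p=e_p(t_M-p)$ for every input;
\item[(b)] on the quiet set, $|f-g|\le\tau$, the hidden preactivations are nonzero almost everywhere, and layers $3,\dots,L-1$ have the activation patterns of pieces of absolute slope at most $7$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \textbf{A Scalar Program.} Let $\chi(y)=3y$ for $y\ge0$ and $\chi(y)=7y$ for $y\le0$. Consider all functions $y_M$ obtained from affine functions $\ell_l$ of $x$ by
\[y_5=\ell_5,\qquad y_{l+1}=s_l\chi(y_l)+\ell_{l+1}.\]
Their uniform closure is invariant under positive scaling, addition of affine functions, and $y\mapsto\pm\chi(y)$. Since $7^{-k}\chi^{\circ k}(y)\to\min(y,0)$ uniformly on bounded sets, it is invariant under $y\mapsto\pm\min(y,0)$. Subtracting a large constant first gives invariance under negation. So the closure is invariant under taking the minimum or maximum with an affine function.

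Hanin and Sellke \cite[Proposition 3]{hs} prove that the functions obtained from an affine function by finitely many such minima and maxima are dense in $C([0,1]^d)$. We may therefore choose $y_M$ with $|12y_M-2-g|<\tau$. Then $0<y_M<1/3$. By slightly adjusting the constant terms of the $\ell_l$ in turn, we make each $y_l$ nonzero almost everywhere. Put $s_3=s_4=1$.

\item \textbf{Storing the Input.} Use as storage the neurons $j<n$ in layers 1 and 2, and the neurons $p<0$ in layers $3,\dots,M-1$. Each layer has at least $d+2$ of them. On the quiet set of the base network, $t_3=1$, $t_4=4/5$ and $t_l=0$ for $l\ge5$. So on that set the storage neurons are active, and within a layer their preactivations differ by constants.

For $l=1,\dots,M-1$ in turn, add a vector $S_lx$ to these preactivations. Choose the linear map $S_l$ to be injective modulo the all-ones vector, with range annihilated by the coefficients of $w$ ($l=1$), of $Y$ ($l=2$), or of $\varphi$ ($l\ge3$). Having $d+2$ coordinates makes this possible.

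The second condition leaves the readouts $w$ and $t_l$ unchanged on the quiet set. The readout $v$ may change, but it is common to the storage neurons of layer 2 and cancels in $Y$. The first condition makes $x$, on the quiet set, a fixed affine function of the differences of the storage activations. Hence $S_{l+1}x$ can be added there by changing $\theta^{l+1}$. Scale each $S_l$ so that the changes are at most $\gamma/2$ and the storage neurons remain strictly active.

\item \textbf{Running the Program.} Let $\rho=3^{-(L-M)}$. For $5\le l\le M$, add $e_p\rho\,\ell_l(x)$ to every $z_p^l$, again reading $x$ from the preceding layer. This does not affect differences of storage neurons, and for large $L$ the changes are at most $\gamma/2$. Layer $M$ has no storage term, so (a) holds.

On the quiet set, induction gives $t_l=\rho y_l$ for $5\le l\le M$, because $\varphi=\chi$ near $0$. Each of the next $L-M$ layers multiplies by $3$. Thus $t_L=y_M$ and $f=12y_M-2$.\qedhere
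\end{enumerate}
\end{proof}

\section{Quantitative Analysis of the Fisher Spectrum}\label{sec:spectrum}

Fix $\eta$, $M$ and the signs. We first choose $\gamma$ small and then $L$ large, so our estimates must be uniform in $L$. We write $o(1)$ for a quantity that tends to zero with $\gamma$, uniformly in $L$ and in the input. Constants $C_M$ may depend on $d$ and $M$.

\subsection{Derivatives of the Iterated Map}

For $3\le l\le L$ put
\[D_l=(\varphi_L\circ\dots\circ\varphi_l)',\qquad Q_l=\int_{-1}^1D_l(t)^2\,dt.\]
Set $Q_1=Q_2=Q_3$ and $Q_{L+1}=Q_L$. For an affine function $A$, let $\|A\|$ be the norm of its coefficient vector.

\begin{lemma}[Spreading of the Derivative]\label{lem:D}
The following hold uniformly in $l$, $L$ and the signs.
\begin{enumerate}
\item[(a)] $Q_l\ge(\Gamma+3)Q_{l+1}$ for $3\le l<L$, and $\int_ID_l^2\le CQ_{l+1}$ for $3\le l\le L$.
\item[(b)] For each $\xi>0$ there is $r$ such that every interval in $I$ of length at least $\xi$ has a subinterval that $r$ given maps $\pm\varphi$ carry onto $[-1,1]$ without crossing a kink.
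\item[(c)] For each interval $J\subset I$ there is $c_J>0$ with $\int_J|A|D_l^2\ge c_JQ_l\|A\|$ for all affine $A$.
\item[(d)] $\int_JD_l^2\le\omega(|J|)\,Q_l$ for all intervals $J\subset I$, where $\omega(\xi)\to0$ as $\xi\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $l=L$ is immediate. For $l<L$, a piece of absolute slope $\sigma$ contributes $\sigma$ times the integral of $D_{l+1}^2$ over its image. For the lower bound keep the steepest piece and one other bounded noncentral piece.

(b) If an interval contains at most one kink, keep the longer side and apply the map. The length grows by a factor of at least $3/2$. After boundedly many steps the interval contains a whole bounded piece. Its image contains $[-1,0]$ or $[0,1]$, and hence a piece with image $[-1,1]$. The last step can be repeated as often as needed.

(c) Take $r$ from (b) for $J$. If $l+r\le L$, then $\int_JD_l^2\ge Q_{l+r}\ge C^{-r}Q_l$. Otherwise $|D_l|$ is bounded above and below in terms of $r$. Apply this to the first and last quarters of $J$, on one of which $|A|\ge\frac12\max_J|A|$.

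(d) Fix $r$. A sufficiently short $J$ meets at most two affine pieces of any $r$-fold composition of maps $\pm\varphi$. If $l+r\le L$, this gives
\[\int_JD_l^2\le2\Gamma^rQ_{l+r}\le2\Bigl(\frac\Gamma{\Gamma+3}\Bigr)^rQ_l.\]
Otherwise the integral is at most $C^r|J|Q_l$. Let $|J|\to0$ and then $r\to\infty$.
\end{proof}

\subsection{Near-Orthogonality of the Layers}

Fix $x'$. The zeros of the first two layers are simple and distinct, so the perturbation moves them by $o(1)$. The non-quiet values of $u$ therefore form an interval $\Omega=(0,u_*+o(1))$, up to endpoints, on which $|\partial_ut_3|\ge c$. On $\Omega$,
\[z_p^l=e_p(t_l-p)+o(1),\qquad t_{l+1}=\varphi_l(t_l)+o(1),\]
with no error for $l\ge M$. Hence $|t_l|\le1.01$ for $3\le l\le L$, and $f$ and all activations are bounded by $C$. This proves Theorem \ref{thm:relu}(a).

The activation pattern of layer $l\ge3$ is that of a piece of $\varphi_l$. Let $\sigma_l(u)$ be the absolute slope of this piece, and put
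\[G_l=\sigma_l\cdots\sigma_L,\qquad G_1=G_2=G_3,\qquad G_{L+1}=G_L.\]
For each of the finitely many patterns of the first $M$ layers, derivatives within those layers are polynomials in the weights. Consequently, on $\Omega$,
\begin{equation}\label{eq:pointwise}
|\partial_uz_p^l|=(1+o(1))\,|\partial_ut_3|\,\sigma_3\cdots\sigma_{l-1},\qquad|\nabla_{\theta^l}f|\le CG_l.
\end{equation}
In particular, the hidden preactivations are nonzero almost everywhere.

A \emph{cell of level $l$} is a maximal subinterval of $\Omega$ on which no neuron of a layer below $l$ changes state. A \emph{full interval of level $l$} is a subinterval of such a cell that $t_l$ maps onto $[-1,1]$.

\begin{lemma}[Abundance of Full Intervals]\label{lem:growth}
Let $Z_l=\sum|\partial_ut_l|^{-1}$, summed over the cells of level $l$. Then $Z_l\le C$ for $3\le l\le L$. There is $r=r(d)$ such that, for $M+r\le l\le L$, there are disjoint full intervals of level $l$ with total length at least $c$. In the base network this holds for all $3\le l\le L$.
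\end{lemma}

\begin{proof}
A cell whose image has length $\xi$ splits into at most $2+C\xi$ cells of the next level. On each of them the slope grows by a factor of at least $5/2$. Since $\xi/|\partial_ut_l|$ is the length of the cell, $Z_{l+1}\le\frac45Z_l+C|\Omega|$. Thus $Z_l\le C$.

The cells with image shorter than $\xi$ have total length at most $C\xi$. Choose $\xi=\xi(d)$ to make this at most $|\Omega|/2$. Apply Lemma \ref{lem:D}(b) to the other cells, at any level from which the maps are unperturbed. Each resulting full interval occupies a fixed positive fraction of its cell. For the first $r$ levels of the base network use (S4).
\end{proof}

\begin{lemma}[Near-Orthogonality]\label{lem:orth}
For small $\gamma$ and all $1\le l,k\le L+1$,
\[\int_\Omega G_lG_k\,du\le C\,2^{-|k-l|}\sqrt{Q_lQ_k}.\]
Consequently, for all real $\alpha_l$ and all $\Phi\in L^2(\Omega)$,
\begin{equation}\label{eq:bessel}
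\int_\Omega\Bigl(\sum_l\alpha_lG_l\Bigr)^2\le C\sum_lQ_l\alpha_l^2,\qquad\sum_l\frac1{Q_l}\Bigl(\int_\Omega|\Phi|G_l\Bigr)^2\le C\int_\Omega\Phi^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $3\le l\le k\le L$.
\begin{enumerate}
\item \textbf{One Cell.} We claim that every cell $U$ of level $k$ satisfies
\begin{equation}\label{eq:cell}
\int_UG_k^2\,|\partial_ut_k|\,du\le CQ_k.
\end{equation}
For $k\ge M$ this is Lemma \ref{lem:D}(a). For $k<M$, substitute $y=t_M$. By \eqref{eq:pointwise}, the integral is at most
\[2\int_ID_M(y)^2\sum_{u\in U:\ t_M(u)=y}\sigma_k(u)\cdots\sigma_{M-1}(u)\,dy.\]
The inner sum is at most $C_M$. Let $\Sigma=\{0,\pm\frac45,\pm1\}$. By Lemma \ref{lem:D}(d), we can fix $\delta>0$, independent of $L$, so that the $\delta$-neighborhood of $\Sigma$ contributes at most $Q_k$.

Let $y$ lie outside this neighborhood. The maps $\pm\varphi$ send $\Sigma$ and all kinks into $\Sigma$. So for small $\gamma$ the points $t_k(u),\dots,t_{M-1}(u)$ stay a distance from the kinks that is bounded below in terms of $d$, $\delta$ and $M$. Pull $y$ back along the same affine pieces. This gives an exact orbit within $o(1)$ of these points, which therefore lies in $I$ and in the same pieces. Distinct $u$ have distinct sequences of pieces. Hence the inner sum is at most the corresponding sum over exact preimages of $y$ in $I$. These $y$ contribute at most $2\int_ID_k^2\le CQ_k$.

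\item \textbf{Summing over Cells.} By \eqref{eq:pointwise}, $G_l/G_k\le2|\partial_ut_k|/|\partial_ut_l|$. A cell of level $l$ contains at most $m^{k-l}$ cells of level $k$. So \eqref{eq:cell} gives $\int_\Omega G_lG_k\le CZ_lm^{k-l}Q_k$. Now use $Z_l\le C$ and $Q_l\ge(2m)^{2(k-l)}Q_k$.

\item \textbf{Duality.} The Gram matrix of the functions $G_l/\sqrt{Q_l}$ has bounded row sums, hence bounded operator norm. This is the first inequality in \eqref{eq:bessel}, and the second is its adjoint form.\qedhere
\end{enumerate}
\end{proof}

\subsection{Rigidity of Adjacent Layers}

Call $\dot\theta$ \emph{normalized} if it vanishes on the first-layer weights of $x_1$ and on the biases of layers $2,\dots,L$. These directions form a subspace of codimension $N$. For such a direction, $\dot z^1$ does not depend on $u$.

This subsection concerns unperturbed layers. Put
\[B_k=\sum_pa_p^k\,\one[z_p^k>0]\,\dot z_p^k.\]
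The chain rule gives
\begin{equation}\label{eq:chain}
\dot f=\frac{D_k(t_k)}{\varphi_k'(t_k)}\,B_k+\Psi_k(t_k),
\end{equation}
where $\Psi_k$ collects the contributions of $\dot\theta^{k+1},\dots,\dot\theta^{L+1}$. Comparing two inputs with the same $t_k$ therefore eliminates all later layers.

On each cell of level $k+1$, $B_k$ is an affine function of $t_k$. Intersect these cells with an interval $U$. Whenever two of the resulting intervals have overlapping images under $t_k$, call the difference of their affine functions a \emph{discrepancy of level $k$} on $U$. The discrepancies of level $L+1$ are the affine functions of $t_L$ that represent $\dot f$ on the cells of level $L+1$. We say that \emph{test $k$ holds on $U$} if all discrepancies of level $k$ vanish.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\dot\theta$ be normalized. In (a)--(c), let $U$ be a full interval of level $l$, and allow $\dot z^l$ to be any vector of affine functions of $t_l$ on $U$.
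\begin{enumerate}
\item[(a)] If test $l+1$ holds on $U$, then $\dot z_p^l=\alpha_pz_p^l$ for constants $\alpha_p$. If also $l<L$, then $\dot z^{l+1}$ is a single affine function of $t_{l+1}$ on $U$.
\item[(b)] If $l<L$ and tests $l+1$ and $l+2$ hold on $U$, then $\dot z^{l+1}=0$ on $U$.
\item[(c)] If $l<L$ and tests $l+1,\dots,\min(l+3,L+1)$ hold on $U$, then $\dot W^{l+2}=0$.
\item[(d)] If tests $3,4,5$ hold on $(0,u_*)$ in the base network, then $\dot z^1$, $\dot W^2$, $\dot W^3$ and $\dot W^4$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $t=t_l\in[-1,1]$ as the coordinate on $U$. The jump of $B_l$ at $p$ is $\pm a_p^l\dot z_p^l(p)$. For the first assertion it is thus enough to show that $B_l\in V$. If $l=L$, this follows from $0=\dot f=B_L+\dot W^{L+1}h^L$.

Let $l<L$. Then $\dot z_p^{l+1}\in e_pB_l+V$. On each noncentral piece of $\varphi_l$ in $[-1,1]$, write $\dot z_p^{l+1}$ as an affine function of $y=t_{l+1}$. The image of such a piece contains $[-\frac45,\frac45]$, so it overlaps every piece of $\varphi_{l+1}$. Let $A_p$ be the difference of these affine functions for two noncentral pieces. The test says that $\sum_{p\text{ active}}a_p^{l+1}A_p=0$ identically, for the active set of each piece of $\varphi_{l+1}$. Adjacent active sets differ in one neuron, so every $A_p$ is zero.

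There are therefore affine functions $q_p$ such that
\[E_p=e_p\bigl(\dot z^{l+1}_p-q_p\circ\varphi_l\bigr)\in B_l+V\]
vanishes outside the central pieces. A difference $E_p-E_{p'}$ lies in $V$ and has leftmost slope zero. By \eqref{eq:V} it has no kink at $0$. It vanishes at $-1/7$ and $1/3$, so it is zero. Thus all the $E_p$ equal one function $E$.

On a central piece, $B_{l+1}$ differs by $\varphi_{l+1}'(y)E$ from its value at the same $y$ on a bounded noncentral piece. The test gives $E=0$, which proves both assertions.

(b) Apply (a) on $U$ and on a full subinterval of level $l+1$. We obtain $\dot z^l_p=\alpha_pz^l_p$ and $\dot z_p^{l+1}=\alpha'_pz_p^{l+1}$, both on all of $U$. Since $\dot b^{l+1}=0$, the function $\dot z_p^{l+1}$ is a linear combination of the activations $h^l$ with no constant term. The bias of $z_p^{l+1}$ is nonzero, so linear independence gives $\alpha'_p=0$.

(c) By (b), $\dot z^{l+1}=0$. On a full subinterval of level $l+1$ we also have $\dot z^{l+2}=0$. This follows from (b) if $l+1<L$, and from test $L+1$ otherwise. Hence $\dot W^{l+2}h^{l+1}=0$ there, and $\dot W^{l+2}=0$.

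(d) Let $B_2$ be the derivative of the readout $t_3$ in the direction $(\dot\theta^1,\dot\theta^2)$. Let $u_0\in(0,u_*)$ be a zero of a preactivation $z$ in layer 1 or 2. By (S2), the two sides of $u_0$ give the same values of $t_3$. Test 3 then shows that $B_3$ has no jump at $u_0$. Since $\dot z_p^3=e_pB_2+\dot W_p^3h^2$ and $\varphi'\ne0$, neither has $B_2$.

The jump of $B_2$ is $\pm\dot z(u_0)$ times the derivative of $t_3$ with respect to that neuron's activation. This derivative is nonzero because the slope of $t_3$ changes at $u_0$. Thus $\dot z(u_0)=0$.

For the first layer this gives $\dot z^1=0$. Next, $\dot z_i^2=\dot W_i^2h^1$ vanishes at the $n$ zeros in (S3). A continuous function that is affine on each $[j-1,j]$ and has these zeros is determined on $[0,n]$ by its value at $0$. So $\dot z_i^2$ is a multiple of $z_i^2$, and the nonzero bias forces $\dot W^2=0$.

By (a), $\dot z_p^3=\dot W_p^3h^2$ is a multiple of $z_p^3$ on each interval in (S4). The multiples agree by continuity, since $z_p^3\neq0$ at the common endpoints. Linear independence and the nonzero bias give $\dot W^3=0$. Finally, (b) gives $\dot W^4h^3=0$ on a full interval, so $\dot W^4=0$.
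\end{proof}

\subsection{A Lower Bound Uniform in the Depth}

For normalized $\dot\theta$ and fixed $x'$, put $\Theta_1=|\dot z^1|$ and $\Theta_j=|\dot W^j|$ for $j\ge2$.

\begin{lemma}[Coercivity]\label{lem:lower}
If $\gamma$ is small, independently of $L$, then the perturbed network satisfies
\[\int_\Omega\dot f^2\,du\ge c\sum_{j=1}^{L+1}Q_j\Theta_j^2.\]
\end{lemma}

\begin{proof}
Let $T_j=\int_\Omega|\dot f|G_j\,du$ and $M'=M+r+2$. We may assume $L>M'$.
\begin{enumerate}
\item \textbf{Unperturbed Layers.} Let $U$ be a full interval of level $l<L$, with layers $l,l+1,\dots$ unperturbed. In the coordinate $t_l$, the discrepancies in Lemma \ref{lem:rigid}(c) depend linearly on the coefficients of $\dot z^l$ and on at most three matrices $\dot W^k$. This linear map belongs to a finite list depending only on $d$. It is determined by four signs and by $\min(L-l,4)$. Its kernel lies in $\{\dot W^{l+2}=0\}$. So some discrepancy $A$, of some level $k\le l+3$, has $\|A\|\ge c\,\Theta_{l+2}$.

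Suppose $k\le L$. Let $u_1(y),u_2(y)$, for $y\in J$, be the two inputs with $t_k=y$ that define $A$. The interval $J$ also belongs to a finite list. By \eqref{eq:chain},
\[|\dot f(u_1)|+|\dot f(u_2)|\ge c\,|D_k(y)A(y)|.\]
Moreover $|u_i'(y)|\ge c|U|$ and $G_l\ge|D_k(y)|$. Lemma \ref{lem:D}(a) and (c) give
\[\int_U|\dot f|G_l\,du\ge c|U|\int_J|A|D_k^2\ge c|U|\,Q_l\Theta_{l+2}.\]
For $k=L+1$ the final bound is immediate, since $A$ represents $\dot f$ itself and $Q_l\le C$.

Sum over the intervals of Lemma \ref{lem:growth}, and use $G_l\le CG_{l+2}$. For $j\le4$, argue in the same way from Lemma \ref{lem:rigid}(d). We obtain
\begin{equation}\label{eq:T}
T_j\ge c\,Q_j\Theta_j
\end{equation}
for all $j$ in the base network, and for $j\ge M'$ in the perturbed network.

For $j<M'$, only tests of level at most $M'$ were used. So in the base network \eqref{eq:T} remains true, for these $j$, after adding any bounded function of $t_{M'}$ to $\dot f$.

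\item \textbf{Perturbed Layers.} Let $j<M'$. Put $y=t_{M'}$, $D=D_{M'}$ and $\Theta_*=\sum_{k\le M'}\Theta_k$. Mark quantities of the base network by $\circ$. By \eqref{eq:chain},
\[\dot f=D(y)X+\Psi(y),\qquad\dot f^\circ=D(y^\circ)X^\circ+\Psi(y^\circ),\]
with the \emph{same} function $\Psi$, and with $|X^\circ|\le C_M\Theta_*$.

Let $\Sigma'$ be the finite set of values of $y^\circ$ at the endpoints of the cells of level $M'+1$. It does not depend on $L$ or $x'$. Call a value \emph{bad} if it is within $\delta$ of $\Sigma'$, and \emph{good} otherwise. Apply \eqref{eq:T} in the base network to
\[\Phi=\dot f^\circ-\Psi(y^\circ)\,\one[y^\circ\text{ is bad}],\]
and use $y^\circ$ as the variable of integration. By Lemma \ref{lem:D}(d), the bad values contribute at most $C_M\,\omega(2\delta)\,Q_{M'}\Theta_*$ to $\int|\Phi|G_j^\circ\,du$.

A preimage $u^\circ$ of a good value stays away from the endpoints of its cell. For small $\gamma$ it therefore has a partner $u=u^\circ+o(1)$ in the perturbed network, with the same value of $y$ and the same activation pattern. Distinct preimages have distinct partners, and
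\[G_j(u)=G_j^\circ(u^\circ),\qquad\Bigl|\frac{du}{dy}\Bigr|\ge\frac12\Bigl|\frac{du^\circ}{dy}\Bigr|,\qquad|X(u)-X^\circ(u^\circ)|\le o(1)\,\Theta_*.\]
So the good values contribute at most $2T_j+o(1)Q_{M'}\Theta_*$.

Given $\zeta>0$, choose $\delta$ and then $\gamma$ small. Since $Q_{M'}\le Q_k$ for $k\le M'$, we conclude that
\begin{equation}\label{eq:Tpert}
\sqrt{Q_j}\,\Theta_j\le\frac{CT_j}{\sqrt{Q_j}}+\zeta\sum_{k\le M'}\sqrt{Q_k}\,\Theta_k.
\end{equation}

\item \textbf{Summation.} Take $\zeta=1/(2M')$. Square and sum \eqref{eq:Tpert} over $j<M'$, and use \eqref{eq:T} for $j\ge M'$. The terms containing $\zeta$ total at most $\frac12\sum_kQ_k\Theta_k^2$. By \eqref{eq:bessel},
\[\sum_jQ_j\Theta_j^2\le C\sum_j\frac{T_j^2}{Q_j}\le C\int_\Omega\dot f^2\,du.\qedhere\]
\end{enumerate}
\end{proof}

\subsection{Equalizing the Layers}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Choose $\gamma$ as above and apply Lemma \ref{lem:program}. Only the assertions about the spectrum remain. Put
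\[\mathcal E(\dot\theta)=\sum_lQ_l|\dot\theta^l|^2.\]
\begin{enumerate}
\item \textbf{Lower Bound.} For normalized $\dot\theta$, the vector $\dot z^1$ is an affine function of $x'$, so $\int\Theta_1^2\,dx'\ge c|\dot\theta^1|^2$. Since $dx_1=\eta\,du/(n+1)$, Lemma \ref{lem:lower} gives $\E\dot f^2\ge c\eta\,\mathcal E(\dot\theta)$.

\item \textbf{Upper Bound.} Let $\dot\theta$ be arbitrary. By \eqref{eq:pointwise} and \eqref{eq:bessel}, the non-quiet inputs contribute at most $C\eta\,\mathcal E(\dot\theta)$ to $\E\dot f^2$.

On the quiet set, activations are at most $C/\eta$ in the first two layers and at most $C$ afterwards. By Lemma \ref{lem:program}(b) and the argument for \eqref{eq:pointwise}, $|\nabla_{\theta^l}f|\le C7^{L-l}$ there, with an extra factor $1/\eta$ for $l\le3$. Also $Q_l\ge c\,400^{L-l}$. Hence $|\nabla_{\theta^l}f|^2/Q_l$ is at most $C8^{-(L-l)}$ for $l\ge4$, and at most $\eta$ for $l\le3$ when $L$ is large.

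By Cauchy--Schwarz, $\E\dot f^2\le C\mathcal E(\dot\theta)$. If $\dot\theta$ vanishes on the last $1+\lceil\log_8(1/\eta)\rceil$ layers, this improves to $C\eta\,\mathcal E(\dot\theta)$.

\item \textbf{Rescaling.} Let $\bar Q$ be the geometric mean of $Q_1,\dots,Q_{L+1}$. Put $\nu_l=(Q_l/\bar Q)^{1/2}$ and $\pi_l=\nu_1\cdots\nu_l$, with $\pi_0=1$. Then $\pi_{L+1}=1$, and every $\pi_l\ge1$ because $Q_l$ is nonincreasing. The linear change of parameters
\[\widetilde W^l=\nu_lW^l,\qquad\widetilde b^l=\pi_lb^l\]
preserves the function computed by every ReLU network of this shape. The rescaled network is the one in the theorem. In its coordinates,
\[\mathcal E=\bar Q\sum_l\Bigl(\bigl|\dot{\widetilde W}{}^l\bigr|^2+\pi_{l-1}^{-2}\bigl|\dot{\widetilde b}{}^l\bigr|^2\Bigr)\le\bar Q\,\bigl|\dot{\widetilde\theta}\bigr|^2,\]
with equality for normalized directions.

\item \textbf{Conclusion.} The normalized directions have codimension $N$. The Courant--Fischer principle gives $\lambda_{N+1}\ge c\eta\bar Q$ and $\lambda_P\le C\bar Q$. It also shows that at most $C\log(1/\eta)$ eigenvalues exceed $C\eta\bar Q$. The $N$ rescaling directions lie in the kernel of $F$. They are independent, since each changes exactly one of the $N$ nonzero parameters frozen by the normalization, and no two change the same one. So the rank is $P-N$.\qedhere
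\end{enumerate}
\end{proof}

\section{Broader Implications}

\subsection{What Remains of the Information-Geometric Argument}

Yao argues from task complexity to Fisher pathology, and from there to instability. For tanh networks, Theorem \ref{thm:tanh} proves a form of the first step, with the mean squared input gradient as the measure of complexity. Corollary \ref{cor:wave} shows that the resulting growth cannot be improved beyond a polynomial. For ReLU networks without output bias, no bounded task can force $\kappa$ above a constant determined by the dimension and the accuracy.

The second step fails for an elementary reason. Splitting a neuron into two identical copies makes $\kappa$ infinite and leaves the function unchanged.

\subsection{Scope and Future Directions}

Theorem \ref{thm:relu} is an existence result. Its networks are very deep and oscillate rapidly in the slab, and we do not claim that training finds them. Three questions remain open.
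\begin{enumerate}
\item \textbf{The Output Bias:} If a trainable output bias is added to our ReLU network, eigenvalue interlacing preserves the bound $C/\eta$ for all nonzero eigenvalues except the smallest. We do not know whether this single exception can be avoided.
\item \textbf{The Accuracy:} Only $O(\log(1/\eps))$ eigenvalues account for the factor $\eps^{-2}$. We have not determined whether some dependence on $\eps$ is necessary.
\item \textbf{The Exponent:} We have not closed the gap between $2/5$ and $4$ in Corollary \ref{cor:wave}.
\end{enumerate}

\section{Conclusion: The Activation Decides}

Both tanh and ReLU networks are universal approximators. An oscillatory task forces every accurate tanh network to be ill-conditioned, whatever its size, while a narrow ReLU network solves the same task with bounded condition number. Universality and task complexity alone therefore do not determine Fisher pathology.

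\end{document}
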